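# The long-run growth of uncertainty of learning in games

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning system starts from a random state, differential entropy measures how hard its later states are to predict. Cheung, Piliouras and Tao (2022) proved that, for Multiplicative Weights Update (MWU) with a small step-size in a zero-sum game, this entropy grows linearly while enough probability remains away from the boundary of the strategy space. That phase is temporary, and we study what follows it. In every non-trivial zero-sum game and at every step-size, the entropy increases strictly in every round and is $O(\log T)$ at time $T$. Our main result is that this order is attained: in a certain $3\times3$ zero-sum game, the entropy is $\Theta(\log T)$ for all small step-sizes. In Matching Pennies, and in every $2\times m$ game with a fully mixed equilibrium, it converges to a finite limit instead. We also obtain the exact order $\Theta(\log T)$ for a class of one-population games.

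## 1 Introduction

An analyst who watches learning agents seldom knows their initial beliefs exactly. She can describe what she knows by a probability distribution, follow that distribution under the learning rule, and measure her uncertainty by its differential entropy (DE).

Cheung, Piliouras & Tao (2022), henceforth CPT, introduced this approach. They showed that MWU with a small step-size in a non-trivial zero-sum game gains a fixed amount of DE in each round in which an interior region carries enough probability (their Theorems 4.2 and 4.3). They also bounded the DE by $(n+m)\log T+O(1)$ in an $n\times m$ game. From these two facts they deduced the *grand escape*: at infinitely many times, most of the probability lies near the boundary (their Theorem 4.5).

Once the probability has escaped, their lower bound on the change of DE is negative. Their results therefore do not say whether uncertainty eventually falls, levels off, or keeps growing.

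**Our Contributions.** We show that in zero-sum games the first never happens, and that both of the others occur.

1. *Uncertainty never falls* (Theorem 4.2). The DE increases strictly in every round, with no condition on the step-size or on where the probability lies. It is at most $2r\log T+O(1)$, where $r\le\min(n,m)-1$ is the centered rank of the game.
2. *It can level off* (Theorem 4.3). If $r=1$ and there is a fully mixed equilibrium, the DE converges. This covers the Matching Pennies experiment of CPT.
3. *It can grow forever, at the largest possible order* (Theorem 4.4, the main result). In a $3\times3$ game with a fully mixed equilibrium, the DE is $\Theta(\log T)$ for every small step-size. The initial distribution can be any nondegenerate Gaussian, or uniform on any cube centered at the equilibrium. By item 2, no smaller game with a fully mixed equilibrium has this property.
4. *One-population games* (Theorem 4.7). The DE increases in every round in both classes studied by CPT. In a natural subclass it is $\Theta(\log T)$.

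The difficulty in item 3 is that DE is produced only when both players mix at once. Far from equilibrium, a player mixes only briefly, while switching actions, and the switches become increasingly rare. We must show that the two players' switches nevertheless keep coinciding. We build a game in which the lag between two switches nearly repeats every five cycles of play. The discreteness of MWU adds a drift that forces this lag back to zero again and again.

The game is specially tuned, and the lower-bound constant depends on the step-size and the initial distribution. We do not determine the optimal constant or the growth in a generic game.

**Further Related Work.** Volume analysis of MWU is due to Cheung & Piliouras (2019; 2020) and Cheung & Tao (2020), who identified the quantity $L$ used below. Lemma 3.1 develops their comparison of volume expansion with bounded step length. Feng, Piliouras & Wang (2024) show that alternating MWU preserves DE. They also state linear growth for simultaneous MWU over a wider range of step-sizes. For boundedly supported initial distributions, linear growth can hold only for a finite time.

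Convergence to the boundary was proved by Bailey & Piliouras (2018) and Cheung (2018). The escape statement in Theorem 4.2 largely overlaps with their results, and we include it for comparison with CPT.

The polygonal flow in Section 4.3 is the Hamiltonian form of fictitious play studied by van Strien (2009) and Ostrovski & van Strien (2010). Bailey & Piliouras (2019) analyze constant step-sizes cycle by cycle in $2\times2$ games. Our recurrence and its invariant are the max-plus versions of the recurrence of Lyness (1942) and its classical invariant. See Lagarias & Rains (2005) for periodic piecewise-linear maps of this kind. We know of no earlier proof that the DE of MWU is unbounded in a zero-sum game.

## 2 Model

**MWU in Games.** For a cumulative payoff vector $p$, let $x_j(p)=e^{p_j}/\sum_k e^{p_k}$, and define $y(q)$ likewise. In the zero-sum game $(A,-A)$ with $A\in\mathbb R^{n\times m}$, MWU with step-size $\epsilon$ is the map
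$$f(p,q)=\big(p+\epsilon Ay(q),\ q-\epsilon A^{\mathsf T}x(p)\big).$$
In a one-population game it is $f(p)=p+\epsilon Ax(p)$. Only $\epsilon A$ matters, so we do not normalize the payoffs.

The *centered rank* $r$ is the rank of the bilinear form $A$ restricted to vectors with coordinate sum zero. The game is *trivial* if $r=0$, that is, if $A_{jk}=a_j+b_k$ for some $a,b$. As in CPT, $c(A)$ is the minimum over $a,b$ of the range of the numbers $A_{jk}-a_j-b_k$. The *interior region* $S_\delta$ consists of the states at which every action has probability at least $\delta$.

**The Reduced Space.** Adding a constant to one player's cumulative payoffs commutes with $f$. The quotient by these translations is the *reduced space* (Eshel & Akin, 1983). The map $\bar f$ induced on it has the same Jacobian determinant as $f$.

**Random Initial Conditions.** Let $Z^t=f^t(Z^0)$. The DE of a random vector with density $g$ is $h=-\int g\log g$. We call $Z^0$ *admissible* if it has a density, its DE is finite, and $\mathbb E\log(1+|Z^0|)<\infty$.

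The letters $c,C$ denote positive constants that may change from line to line. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

## 3 Differential Entropy

Define the entropy produced along the orbit of $z$ by
$$G_T(z)=\sum_{t<T}\log\det J_f(f^t(z)).$$
Put $\omega=2r$ for two players and $\omega=r$ for one population.

**Lemma 3.1** *Suppose that $f$ is a diffeomorphism and $\det J_f>1$ everywhere.*

*(a) For admissible $Z^0$, $\ h(Z^T)=h(Z^0)+\mathbb E\,G_T(Z^0)\le\omega\log(1+\epsilon T)+O(1)$.*

*(b) There is a function $B$ with $G_T(z)\le(\omega+2)\log(1+T)+\log B(z)$ for all $T$ and $z$, and with $\int_QB\le C$ for every unit cube $Q$. The constant does not depend on $Q$.*

*(c) For every $\delta>0$, almost every orbit visits $S_\delta$ only finitely often.*

**Proof:** In the reduced space, all steps lie in $\epsilon P$, where $P$ is a fixed polytope of dimension at most $\omega$. If $\bar Q$ is the projection of a unit cube $Q$, then $\bar f^T(\bar Q)\subset\bar Q+\epsilon TP$. Change of variables and Fubini's theorem give
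$$\int_Qe^{G_T}\le C(1+\epsilon T)^\omega, \tag{1}$$
uniformly in $Q$.

(a) The identity is the change-of-variables formula for DE (CPT, equation (7)). Let $w(z)=(1+|z|)^{-d-1}$, where $d$ is the dimension of the state space. By Jensen's inequality,
$$h(Z^T)+\mathbb E\log w(Z^0)=\mathbb E\log\frac{we^{G_T}}{g}(Z^0)\le\log\int we^{G_T}.$$
Now apply (1) to each cube of a unit grid.

(b) Take $B=\sum_{T\ge0}(1+T)^{-\omega-2}e^{G_T}$ and apply (1).

(c) In the reduced space $S_\delta$ is compact, so $\det J_f\ge1+\alpha$ on it for some $\alpha>0$. The $k$-th return map to $S_\delta$ is injective, and it is piecewise an iterate of $\bar f$ with Jacobian at least $(1+\alpha)^k$. Its domain therefore has volume at most $(1+\alpha)^{-k}\operatorname{vol}(S_\delta)$. So the points that return infinitely often form a null set, as do all their preimages. $\square$

## 4 Applications

### 4.1 MWU in Two-Player Zero-Sum Games

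Let
$$L(x,y)=\sum_{j<j',\,k<k'}x_jx_{j'}y_ky_{k'}\,(A_{jk}+A_{j'k'}-A_{jk'}-A_{j'k})^2 .$$

**Lemma 4.1** *For every $\epsilon>0$, the map $f$ is a diffeomorphism, and $1+\epsilon^2L\le\det J_f\le e^{\epsilon^2L}$.*

**Proof:** The Jacobian of $x(p)$ is
$$H_x=\operatorname{diag}(x)-xx^{\mathsf T}=\sum_{j<j'}x_jx_{j'}(e_j-e_{j'})(e_j-e_{j'})^{\mathsf T}.$$
Taking a Schur complement gives
$$\det J_f=\det(I+\epsilon^2AH_yA^{\mathsf T}H_x)=\prod_i(1+\epsilon^2s_i^2),$$
where the $s_i$ are the singular values of $H_x^{1/2}AH_y^{1/2}$. Both inequalities follow from $\sum_i s_i^2=\operatorname{tr}(H_xAH_yA^{\mathsf T})=L$.

If $f(p,q)=f(p',q')$, then $p-p'=-\epsilon A(y-y')$ and $q-q'=\epsilon A^{\mathsf T}(x-x')$. Hence
$$\langle p-p',x-x'\rangle+\langle q-q',y-y'\rangle=0.$$
Each term is a symmetrized Kullback–Leibler divergence. So $x=x'$ and $y=y'$, and then $(p,q)=(p',q')$. Finally, $f-\mathrm{id}$ is bounded, so $f$ is a proper local diffeomorphism and is onto. $\square$

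**Theorem 4.2** *Consider any non-trivial zero-sum game, any $\epsilon,\delta>0$, and any admissible $Z^0$.*

*(i) The DE increases strictly in every round, and*
$$h(Z^{t+1})-h(Z^t)\ \ge\ \mathbb P(Z^t\in S_\delta)\,\log\!\big(1+\epsilon^2\delta^2c(A)^2/2\big).$$

*(ii) $h(Z^T)\le2r\log(1+\epsilon T)+O(1)$.*

*(iii) Almost surely, the orbit eventually leaves $S_\delta$ forever.*

*(iv) Suppose that no $2\times2$ submatrix is trivial. Almost surely, in all but $O(\log T)$ of the first $T$ rounds, some player puts probability at least $1-\delta$ on one action.*

**Proof:** Non-triviality gives $L>0$ at every state. Lemmas 3.1 and 4.1 then give the strict increase, (ii) and (iii).

The trace formula for $L$ can be written as $L=\sum_{j,k}x_jy_k\tilde A_{jk}^2$, where $\tilde A=(I-\mathbf 1x^{\mathsf T})A(I-y\mathbf 1^{\mathsf T})$. Two entries of $\tilde A$ differ by at least $c(A)$. So $L\ge\delta^2c(A)^2/2$ on $S_\delta$, which proves (i).

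In an exceptional round of (iv), both $\sum_{j<j'}x_jx_{j'}$ and $\sum_{k<k'}y_ky_{k'}$ are at least $\delta/2$. Such a round adds at least a fixed positive amount to $G_T$, and Lemma 3.1(b) applies. $\square$

### 4.2 Zero-Sum Games with Bounded Entropy

**Theorem 4.3** *Suppose that $r=1$ and the game has a fully mixed equilibrium. For every $\epsilon>0$ and every bounded initial density with bounded support, $h(Z^T)$ converges to a finite limit.*

**Proof:** Let $(x^*,y^*)$ be a fully mixed equilibrium, and subtract the value of the game from all payoffs. This does not change $\bar f$. Now $A=sw^{\mathsf T}$ with $\langle x^*,s\rangle=\langle y^*,w\rangle=0$, so $s$ and $w$ each have entries of both signs.

The orbit of $(p^0,q^0)$ stays in the plane $(p^0+us,\ q^0+vw)$. Let $\varphi(u)$ be $\log\sum_je^{p^0_j+us_j}$ minus its minimum, and define $\psi(v)$ likewise. The update is
$$(u,v)\mapsto(u+\epsilon\psi'(v),\ v-\epsilon\varphi'(u)),\qquad\text{and}\qquad L=\varphi''\psi''.$$

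The function $\psi$ has a nondegenerate minimum, grows linearly, and has an exponentially decaying second derivative. Uniformly over the initial support,
$$(\psi')^2\asymp\min(\psi,1),\qquad\psi''\le C(1+\psi)^{-2},\qquad|\psi'''|\le C\psi''.$$
The same holds for $\varphi$.

Put $V=\varphi+\psi$. The first-order terms of its one-step change $\Delta V$ cancel. Steps are bounded, so Taylor's formula gives
$$\Delta V\asymp\varphi''(\psi')^2+\psi''(\varphi')^2,\qquad\text{and hence}\qquad 0\le\Delta V\le CV.$$
In each round one of $\varphi,\psi$ is at least $V/2$, say $\psi$. For $V>0$ we get
$$L\le C\,\Delta V\,\frac{\psi''}{(\psi')^2}\le\frac{C\,\Delta V}{V(1+V)}\le C\int_V^{V+\Delta V}\frac{\mathrm dU}{U(1+U)}.$$
By Lemma 4.1, $\sup_TG_T\le C\log(1+1/V_0)$, where $V_0$ is the initial value of $V$.

Finally, $V_0\ge c\,\varphi'(0)^2=c\langle s,x(p^0)\rangle^2$. On any ball, the derivative of $\langle s,x(p)\rangle$ in direction $s$ is bounded below by a positive constant. By Fubini's theorem, $\log(1+1/V_0)$ is integrable over the support. So the DE is bounded, and it is increasing by Theorem 4.2. $\square$

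### 4.3 A Zero-Sum Game with Logarithmic Entropy Growth

**Theorem 4.4** *There are a $3\times3$ zero-sum game and an $\epsilon_0>0$ with the following properties. The equilibrium is unique and fully mixed. Let $0<\epsilon\le\epsilon_0$, and let $Z^0$ be admissible, with density positive on a neighborhood of some state that represents the equilibrium. Then there is $c>0$ such that, for all large $T$,*
$$c\log T\ \le\ h(Z^T)\ \le\ 4\log T+O(1).$$

The upper bound is Theorem 4.2(ii). For the lower bound, we first tune the game using best-response play. We then compare MWU with that play over one cycle, and finally follow the orbit through all cycles.

**The Game.** Take a small $\theta>0$ and parameters $\pi=(\beta,\zeta,\tau,\kappa)$ near
$$\pi_0=(5/2,\ 1/2,\ 1/3,\ 15/8).$$
The rows of $A$ are
$$A_1=\Big(\beta,\,0,\,-\frac{1+\tau}{\theta}\Big),\qquad A_2=A_1+(1,\,2,\,-\zeta),\qquad A_3=A_1+\theta^{-2}(-1-\theta\kappa,\,-1,\,\tau).$$
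On the reduced space use the coordinates
$$a=\frac{p_2-p_1}{\epsilon},\quad b=\frac{q_2-q_1}{\epsilon},\quad u=\frac{\theta^2(p_3-p_1)}{\epsilon},\quad v=\frac{\theta(q_3-q_2)}{(1+\tau)\epsilon}.$$
One round of MWU adds to $(a,b,u,v)$ the vector $F(x,y)$ with components
$$\begin{aligned}F^a&=2-y_1-(2+\zeta)y_3,& F^b&=\beta-x_2-\kappa x_3/\theta,\\ F^u&=-1-\theta\kappa y_1+(1+\tau)y_3,\quad& F^v&=1+\theta\tfrac{2+\zeta}{1+\tau}x_2-x_3/\theta.\end{aligned} \tag{2}$$
The equations $F=0$ have a unique solution $(x^*,y^*)$. As $(\theta,\pi)\to(0,\pi_0)$,
$$y^*\to(1/8,1/8,3/4),\qquad x_2^*\to5/8,\qquad x_3^*/\theta\to1.$$
So $(x^*,y^*)$ is a fully mixed equilibrium. Every equilibrium must then solve $F=0$, so it is the only one.

**The Polygonal Flow.** Write $F_{ij}$ for $F$ at the pure profile $(i,j)$. In *phase $ij$*, actions $i$ and $j$ have the largest cumulative payoffs, and the *polygonal flow* moves with velocity $F_{ij}$. We need only the following sign patterns.

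- Player 1 uses action 1 if $a,u<0$, action 2 if $u<0<a$, and action 3 if $a<0<u$.
- Player 2 uses action 1 if $b,v<0$, action 2 if $v<0<b$, and action 3 if $b,v>0$.

A *lap* starts and ends on $\Sigma=\{u=0\}$, on which we use the coordinates $(a,b,v)$. Its phases are
$$11\to(21\text{ or }12)\to22\to23\to13\to33\to32\to31.$$
They end on the *walls* $a=0$ and $b=0$, in either order, and then on $v=0$, $a=0$, $u=0$, $v=0$, $b=0$, $u=0$. By (2), the velocity component normal to a wall is the same on both sides of it.

Each phase defines a linear projection along its velocity onto its final wall; here we allow negative durations. Composing these gives linear maps $R_-$ (through phase 21) and $R_+$ (through phase 12) of $\Sigma$. Define the *lag*
$$\ell=b-\beta a.$$
The flow passes through phase 21 if $\ell<0$ and through phase 12 if $\ell>0$. The two maps agree on $\ker\ell$. So for some vector $\mu$ we have $R_+z=R_-z+\ell(z)\mu$, and the lap map is
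$$R(z)=R_-z+\ell(z)^+\mu.$$

In the last three phases, replace $u$ by $\tilde u=u/\theta$ and measure time in units of $\theta$. The velocity becomes $(\theta F^a,\theta F^b,F^u,\theta F^v)$, which is smooth at $\theta=0$. This block of phases starts and ends on $u=0$, so $R_\pm$ are unchanged. Hence $R_\pm$ extend smoothly to $(\theta,\pi)$ near $(0,\pi_0)$.

Let $z^*=(-1,-\beta,-2)\in\Sigma$. At $(0,\pi_0)$, the lap from $z^*$ is as follows. The last three rows use the rescaled variables.

| Phase | Velocity | Duration | Endpoint |
|---|---|---|---|
| 11 | $(1,\ 5/2,\ -1,\ 1)$ | $1$ | $(0,\ 0,\ -1,\ -1)$ |
| 22 | $(2,\ 3/2,\ -1,\ 1)$ | $1$ | $(2,\ 3/2,\ -2,\ 0)$ |
| 23 | $(-1/2,\ 3/2,\ 1/3,\ 1)$ | $4$ | $(0,\ 15/2,\ -2/3,\ 4)$ |
| 13 | $(-1/2,\ 5/2,\ 1/3,\ 1)$ | $2$ | $(-1,\ 25/2,\ 0,\ 6)$ |
| 33 | $(0,\ -15/8,\ 1/3,\ -1)$ | $6$ | $(-1,\ 5/4,\ 2,\ 0)$ |
| 32 | $(0,\ -15/8,\ -1,\ -1)$ | $2/3$ | $(-1,\ 0,\ 4/3,\ -2/3)$ |
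| 31 | $(0,\ -15/8,\ -1,\ -1)$ | $4/3$ | $(-1,\ -5/2,\ 0,\ -2)$ |

This lap is closed, and the players switch simultaneously at its first corner.

**Lemma 4.5** *For small $\theta>0$ one can choose $\pi=\pi(\theta)$, tending to $\pi_0$ as $\theta\to0$, so that:*

*(a) $R_\pm z^*=z^*$.*

*(b) There is a linear functional $\lambda$ on $\Sigma$ with $\lambda\circ R_\pm=\lambda$ and $\lambda(z^*)=1$. It tends to $-v/2$ as $\theta\to0$.*

*(c) The restrictions $M_\pm$ of $R_\pm$ to $\ker\lambda$ have determinant $1$. Moreover $\operatorname{tr}M_-=0$ and $\operatorname{tr}M_+=1$.*

**Proof:** First set $\theta=0$. The times at which the walls $u=0$ and $v=0$ are reached depend only on the initial $v$, and the lap preserves $v$. On the plane $v=0$, the maps are the following sequences of shears:
$$\begin{aligned}R_-:&\quad b\leftarrow b-a,& a&\leftarrow a+b/(\beta-1),& b&\leftarrow b-a/\zeta;\\ R_+:&\quad a\leftarrow a+b/\beta,& b&\leftarrow b-a/2,& b&\leftarrow b-a/\zeta.\end{aligned} \tag{3}$$
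Therefore
$$\operatorname{tr}R_-=3-\frac{1+1/\zeta}{\beta-1},\qquad\operatorname{tr}R_+=3-\frac{1/2+1/\zeta}{\beta}.$$
Following the lap from $z^*$ gives
$$R_\pm z^*-z^*=\big(3-2\zeta/\tau,\ \ (\beta-\kappa)(2+2/\tau)-1-2/\zeta,\ \ 0\big).$$

Impose four equations: $\operatorname{tr}R_-=1$, $\operatorname{tr}R_+=2$, and the vanishing of the first two coordinates of $R_\pm z^*-z^*$. They hold at $(0,\pi_0)$. At $\theta=0$ the first two are, up to nonzero factors,
$$1+1/\zeta=2(\beta-1),\qquad 1/2+1/\zeta=\beta.$$
These are independent linear equations in $(\beta,1/\zeta)$. The third equation does not involve $\kappa$ and has nonzero $\tau$-derivative. The fourth has nonzero $\kappa$-derivative. So the Jacobian in $\pi$ is block triangular and invertible, and the implicit function theorem gives $\pi(\theta)$.

For $\theta>0$, consider
$$E_{ij}=\big(p_i+q_j-\langle x^*,p\rangle-\langle y^*,q\rangle\big)/\epsilon.$$
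This functional is constant along $F_{ij}$, and the functionals of consecutive phases agree on their common wall. So $R_\pm$ preserve
$$E_{11}|_\Sigma=-x_2^*a-(1-y_1^*)b-y_3^*(1+\tau)v/\theta.$$
Taking $\lambda=E_{11}/E_{11}(z^*)$ proves (b). It also forces the third coordinate of $R_\pm z^*-z^*$ to vanish, which proves (a).

Projection along $F_{ij}$ preserves the 3-form $\det(F_{ij},\cdot,\cdot,\cdot)$. On a wall, this form depends only on the normal component of $F_{ij}$, which is the same for both adjacent phases. Hence $\det R_\pm=1$. Splitting off the fixed vector $z^*$ proves (c). $\square$

From now on $\pi=\pi(\theta)$. By Lemma 4.5, $\mu\in\ker\lambda$ and $M_-^2=-I$. Comparing the traces of $M_\pm$ gives $\ell(\mu)=1$. Comparing their determinants gives $\ell(M_-^{-1}\mu)=0$, that is, $\ell(R_-\mu)=0$. Since $\ell(z^*)=0$, we obtain, for all $z\in\Sigma$,
$$\ell(R(z))=\ell(R_-z)+\ell(z)^+,\qquad\ell(R_-R(z))=-\ell(z). \tag{4}$$

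**The Half-Step Delay.** Lemma 4.6 will show that MWU behaves as if each switch came half a round late. Accordingly, modify the lap by adding the jump $\frac12(F_{\rm old}-F_{\rm new})$ at each of its eight walls, including the final switch from 31 to 11. Each jump is parallel to its wall. The modified lap maps have the form $z\mapsto R_\pm z+d_\pm$.

We compute the limit of $\theta d_\pm$ as $\theta\to0$. The first four jumps are bounded and contribute nothing to it. In the coordinates $(a,b,\tilde u,v)$, the last four jumps multiplied by $\theta$ tend to
$$\tfrac12(0,\kappa,0,1),\qquad\tfrac12(0,0,1+\tau,0),\qquad0,\qquad-\tfrac12(0,\kappa,0,1).$$
Start from the origin and make the first of these jumps. Phase 33 lasts $1/2$ and ends at $(0,0,\tau/2,0)$. After the second jump, phases 32 and 31 together last $\tau+1/2$. Including the final jump, we get
$$\theta d_\pm\to d_0=-(1+\tau)(0,\kappa,1)=(0,-5/2,-4/3).$$
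At $\theta=0$ we have $d_0=\frac23z^*+(\frac23,-\frac56,0)$. By (3), $R_-$ sends the second summand to $(-\frac13,-\frac56,0)$, which has lag zero. Thus, as $\theta\to0$,
$$\lambda(d_0)\to2/3,\qquad\ell(d_0+R_-d_0)\to-5/2. \tag{5}$$

**One Lap of MWU.** For $\rho>0$, let
$$\mathcal C=\{z\in\Sigma:\ \lambda(z)>0,\ |z-\lambda(z)z^*|\le\rho\lambda(z)\}.$$
By continuity and homogeneity, we can fix $\rho$, independently of small $\theta$, so that the following holds. The polygonal flow from any $z\in\mathcal C$ makes a lap and then stays in phase 11 for time at least $0.9\lambda(z)$. After division by $\lambda(z)$, its durations and corners are within $1/100$ of those in the table. The first corner may split in two, joined by a short phase 21 or 12.

A *checkpoint with label $z\in\Sigma$* is a point $z+sF_{11}$ with $\lambda(z)/3\le s\le2\lambda(z)/3$.

**Lemma 4.6** *Fix a small $\theta>0$ and any $\eta>0$. For every sufficiently small $\epsilon$, and then every sufficiently large $W$, there are $C,\lambda_{\min},\delta>0$ with the following property. Start MWU at a checkpoint with label $z\in\mathcal C$, where $\lambda(z)\ge\lambda_{\min}$. Within $C\lambda(z)$ rounds it completes a lap and reaches a checkpoint with label*
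$$R(z)+d_\pm+e,$$
*where $\pm$ is the sign of $\ell(z)$ (either sign if $\ell(z)=0$). Moreover:*

*(a) If $|\ell(z)|\ge W$, then $|e|\le\eta$.*

*(b) If $|\ell(z)|<W$, then $|e|\le C$, and $x_1,x_2,y_1,y_2\ge\delta$ in some round of the lap.*

**Proof:** Write $\lambda=\lambda(z)$ and $\sigma(s)=1/(1+e^{-s})$. In this proof, $c$ and the constants in $O(\cdot)$ depend only on $\theta$. The symbol $o(1)$ refers to $\lambda\to\infty$ with $\epsilon$ and $W$ fixed.

*An estimate for one crossing.* Suppose that, for $t_0\le t<t_1$,
$$z^{t+1}=z^t+F+\sigma(\gamma\chi(z^t))(F'-F)+\mathrm{err}_t,\qquad\sum_t|\mathrm{err}_t|\le\Delta\le1. \tag{6}$$
Here $F,F'$ are the velocities of consecutive phases, $\chi$ is the wall coordinate scaled so that $\chi(F)=\chi(F')=1$, and $\gamma$ is a fixed positive multiple of $\epsilon$. Put $t_*=t_0-\chi(z^{t_0})$, and assume $t_0+U\le t_*\le t_1-U$.

Then $\chi(z^t)=t-t_*+O(\Delta)$. The function $s\mapsto\sigma(\gamma s)$ is increasing and has primitive $\gamma^{-1}\log(1+e^{\gamma s})$. Its second derivative has $L^1$ norm $\gamma/2$. Monotonicity and the midpoint rule therefore give
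$$\sum_{t=t_0}^{t_1-1}\sigma(\gamma\chi(z^t))=t_1-t_*-\tfrac12+O\big(\epsilon+\Delta+\epsilon^{-1}e^{-c\epsilon U}\big).$$
Consequently
$$z^{t_1}=z^{t_0}+(t_*-t_0)F+\tfrac12(F-F')+(t_1-t_*)F'+O\big(\epsilon+\Delta+\epsilon^{-1}e^{-c\epsilon U}\big). \tag{7}$$
This is the polygonal motion with the jump introduced above. Also, replacing $\sigma$ by a step function changes every partial sum by $O(1/\epsilon)$. So the orbit stays within $O(1/\epsilon)$ of the polygon throughout the crossing.

*The six single crossings.* Cut the lap at the midpoints of the phases listed in the table. On a piece of the polygon that contains a single crossing, the other three coordinates have absolute value at least $c\lambda$. Their signs are those in the table.

As long as the orbit is within $O(1/\epsilon)$ of this piece, every action outside the two adjacent profiles has probability $O(e^{-c\epsilon\lambda})$. Hence (6) holds with $\Delta=o(1)$ and $U\ge c\lambda$. For large $\lambda$, the bound on partial sums keeps the orbit this close, by induction on $t$. So (7) applies, with error $O(\epsilon)+o(1)$.

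*The double crossing.* On the first piece, $u$ and $v$ stay below $-c\lambda$. Indeed, while they do, $u$ decreases and $v$ increases by at most $1+O(\theta)$ per round, with an absolute constant in this $O(\theta)$. The table shows that the piece ends well before $v$ can reach zero. Up to a total error $o(1)$, the steps are therefore
$$F_{11}+\sigma(\epsilon a)(F_{21}-F_{11})+\sigma(\epsilon b)(F_{12}-F_{11}).$$
Both $a$ and $b$ increase by between $1/2$ and $3$ per round. Let $t_a$ and $t_b$ be the first rounds in which they are nonnegative. Replacing the two logistic factors by the indicators of $t\ge t_a$ and $t\ge t_b$ changes all positions by $O(1/\epsilon)$.

The resulting path uses the polygonal velocities and turns within $O(1/\epsilon)$ of each wall. It is thus within $O(1/\epsilon)$ of the polygon that defines $R_-$ if $t_a\le t_b$, and of the one that defines $R_+$ otherwise. In these two cases, respectively,
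$$t_b-t_a=-\frac{\ell(z)}{\beta-1}+O(1/\epsilon),\qquad t_a-t_b=\frac{\ell(z)}{2\beta}+O(1/\epsilon). \tag{8}$$
The same comparison on initial segments shows that both crossings occur inside the piece. If their order disagrees with the sign of $\ell(z)$, then (8) gives $|\ell(z)|=O(1/\epsilon)$, and the two polygons are within $O(1/\epsilon)$ of each other. In all cases the error on this piece is $O(1/\epsilon)$.

*Conclusion.* Errors pass to the next label through at most eight fixed linear maps, so always $|e|=O(1/\epsilon)$. After time about $\lambda/2$ in the next phase 11, the orbit is at a checkpoint.

Take $W$ much larger than $1/\epsilon$. If $|\ell(z)|<W$, then (8) gives $|a|+|b|=O(W)$ in round $t_a$. The third actions have probability $o(1)$ in that round, so (b) follows.

If $|\ell(z)|\ge W$, then $|t_a-t_b|\ge W/6$. Cut once more, halfway between $t_a$ and $t_b$. On each half, the logistic factor of the other crossing differs from $0$ or $1$ by a total of $O(\epsilon^{-1}e^{-c\epsilon W})$. So (7) applies to all eight crossings, and
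$$|e|=O(\epsilon+\epsilon^{-1}e^{-c\epsilon W})+o(1).$$
Choosing $\epsilon$, then $W$, then $\lambda_{\min}$ proves (a). $\square$

Call a lap *far* in case (a) and *close* in case (b). Since $A_{11}+A_{22}-A_{12}-A_{21}=1$, Lemma 4.1 shows that
$$\text{each close lap adds at least }\log(1+\epsilon^2\delta^4)\text{ to }G_T. \tag{9}$$

**Proof of Theorem 4.4:** We choose constants in the following order.

- First choose $\eta>0$, small in terms of $\rho$ and absolute constants.
- Then choose $\theta$ so small that $|\theta d_\pm-d_0|\le\eta$ and both limits in (5) hold to within $\eta$. This fixes the game.
- Then take any $\epsilon$ small enough for Lemma 4.6, and take $W\ge20/\theta$ large enough for that lemma.

Below, $K$ and the constants in $O(\cdot)$ are absolute, while $C$ may depend on all these choices.

*Step 1: a recurrence for the lag.* Let $z_0,z_1,\dots$ be the successive labels of an orbit, for as long as Lemma 4.6 applies. Then
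$$\theta z_{k+1}=R(\theta z_k)+d_0+O(\eta_k),$$
where $\eta_k=\eta$ for a far lap and $\eta_k=C$ for a close lap. Put
$$\lambda_k=\theta\lambda(z_k),\qquad w_k=\theta z_k-\lambda_kz^*,\qquad\ell_k=\theta\ell(z_k),\qquad\xi_k=\ell_k+5/2.$$
By (4),
$$\begin{aligned}\ell_{k+1}&=\ell(M_-w_k)+\ell_k^++\ell(d_0)+O(\eta_k),\\ \ell(M_-w_k)&=-\ell_{k-1}+\ell(R_-d_0)+O(\eta_{k-1}).\end{aligned}$$
Together with (5), this gives
$$\lambda_{k+1}-\lambda_k=\tfrac23+O(\eta_k),\qquad\xi_{k+1}+\xi_{k-1}=\max(\xi_k,\tfrac52)+O(\eta_{k-1}+\eta_k). \tag{10}$$
The map $M_-$ has no real eigenvalue, including at $\theta=0$. So $\ell$ and $\ell\circ M_-$ are independent on $\ker\lambda$, uniformly for small $\theta$. Hence
$$|w_k|\le K\big(|\xi_{k-1}|+|\xi_k|+1+\eta_{k-1}\big). \tag{11}$$

*Step 2: an almost conserved quantity.* Let
$$I(s,t)=s^-+t^-+\max(s,t,\tfrac52).$$
This function is symmetric and Lipschitz, and $I(s,t)\ge\max(|s|,|t|)$. If $s+s'=\max(t,\frac52)$, then
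$$I(s,t)=t^-+\max(t,\tfrac52)+s^-+(s')^-=I(t,s').$$
So by (10), $I(\xi_{k-1},\xi_k)$ changes by $O(\eta_{k-1}+\eta_k)$ in one lap.

Let $N_k$ be the number of close laps among the first $k$. If $|w_0|\le C$, then (10) and (11) give
$$|w_k|\le K\eta k+C(1+N_k),\qquad|\lambda_k-\lambda_0-\tfrac23k|\le K\eta k+CN_k. \tag{12}$$

*Step 3: many orbits make laps forever.* For large $\Lambda$, take a unit cube $Q$ in the cumulative payoff space whose center has reduced coordinates $(\Lambda/\theta)(z^*+F_{11}/2)$. Every point of $Q$ is a checkpoint with $|w_0|+|\lambda_0-\Lambda|\le C$. In this step, $C$ does not depend on $\Lambda$.

By Lemma 3.1(b) and Markov's inequality, for a suitable $C$ the set
$$Q'=\{z\in Q:\ G_T(z)\le C\log(2+T)\text{ for all }T\}$$
has measure at least $1/2$. Start in $Q'$, and suppose that Lemma 4.6 has applied to the first $k$ laps. By (10), these laps take at most $C(\Lambda+k)^2$ rounds. Then (9) and the definition of $Q'$ give
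$$N_k\le C\log(\Lambda+k).$$
For large $\Lambda$, the terms involving $C$ in (12) are at most $\eta(\Lambda+k)$, simultaneously for all $k$. Since $\eta$ is small,
$$\lambda_k\ge(\Lambda+k)/2,\qquad|w_k|\le(K+1)\eta(\Lambda+k)\le\rho\lambda_k.$$
So $z_k\in\mathcal C$ and $\lambda(z_k)\ge\lambda_{\min}$, and Lemma 4.6 applies again. By induction it applies to every lap. Fix such a $\Lambda$.

*Step 4: close laps keep occurring.* Consider a run of consecutive far laps. Inside it, $|\xi_k|\ge10$, and the error in the recurrence for $\xi$ is at most $1/100$.

Three consecutive terms cannot be negative, because $\xi_{k+1}+\xi_{k-1}>0$. Four consecutive terms cannot be positive, because adding two instances of the recurrence would give $\xi_{k+2}+\xi_{k-1}\le2/100$. Hence, unless the run has bounded length, within a bounded number of laps we meet a pair
$$(\xi_j,\xi_{j+1})=(-\alpha,\alpha'),\qquad\alpha,\alpha'\ge10.$$
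If the run continues, the next five terms are, each to within $3/100$,
$$\alpha+\alpha',\qquad\alpha,\qquad-\alpha',\qquad\tfrac52-\alpha,\qquad\tfrac52+\alpha'.$$
Thus $(\xi_{j+5},\xi_{j+6})$ is a pair of the same kind, with $\alpha$ smaller by at least $2$. This can repeat at most $\alpha/2$ times.

By Step 3, $\alpha=O(\Lambda+j)$. So every interval of laps $[k,Ck]$ with $k\ge\Lambda$ contains a close lap, and $N_k\ge c\log k$ for large $k$. The first $k$ laps take at most $C(\Lambda+k)^2$ rounds, so (9) gives
$$G_T\ge c\log T\quad\text{on }Q',\text{ for all large }T. \tag{13}$$

*Step 5: starting near the equilibrium.* We use the potential of Bailey & Piliouras (2018),
$$V(p,q)=\log\sum_je^{p_j}+\log\sum_ke^{q_k}-\langle x^*,p\rangle-\langle y^*,q\rangle.$$
On the reduced space it is strictly convex and has compact sublevel sets. Its gradient is orthogonal to the MWU step. So $V\circ\bar f>V$ except at the equilibrium.

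Along a backward orbit, $V$ decreases to a limit. The backward orbit is therefore bounded, and each of its limit points satisfies $V\circ\bar f=V$. Thus every backward orbit converges to the equilibrium.

Let $N$ be a neighborhood of the equilibrium, in the reduced space, on which the projection of $Z^0$ has positive density. The sets $\bar f^t(N)$, $t\ge0$, cover the reduced space. So for some $t_0$, the projection of $Z^{t_0}$ lies in the projection of $Q'$ with positive probability.

Entropy production is nonnegative and depends only on the reduced state. Hence (13) gives $\mathbb E\,G_T(Z^0)\ge c\log(T-t_0)$ for large $T$. Lemma 3.1(a) completes the proof. $\square$

For small $\theta$, the game has no trivial $2\times2$ submatrix. Its close laps show that the count $O(\log T)$ in Theorem 4.2(iv) is also attained, with positive probability, when $\delta$ is small.

### 4.4 MWU in One-Population Games

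Let $D_{jk}=A_{jj}+A_{kk}-A_{jk}-A_{kj}$. The two classes in Theorems 4.8 and 4.11 of CPT together form the non-trivial games with all $D_{jk}\ge0$.

**Theorem 4.7** *Let $A$ be non-trivial with all $D_{jk}\ge0$. There is $\epsilon_0(A)>0$ such that, for $0<\epsilon\le\epsilon_0(A)$ and every admissible $Z^0$:*

*(i) The DE increases strictly in every round and is at most $r\log(1+\epsilon T)+O(1)$. Almost surely, each $S_\delta$ is visited only finitely often.*

*(ii) If $D_{jk}>0$ for all $j\ne k$, and no pure action is a best reply to itself, then $h(Z^T)=\Theta(\log T)$.*

**Proof:** For small $\epsilon$, the map $f-\mathrm{id}$ is a contraction, so $f$ is a diffeomorphism. Put $X=\operatorname{diag}(x)$. We use a Schur complement, subtract the first $n$ columns from the last, and expand in principal minors:
$$\det J_f=\det\begin{pmatrix}I+\epsilon AX&\epsilon Ax\\x^{\mathsf T}&1\end{pmatrix}=\det\begin{pmatrix}I+\epsilon AX&-\mathbf 1\\x^{\mathsf T}&0\end{pmatrix}=\sum_{\emptyset\ne S\subset[n]}\epsilon^{|S|-1}\Gamma_S\prod_{j\in S}x_j,$$
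where
$$\Gamma_S=\det\begin{pmatrix}A_{S,S}&-\mathbf 1\\\mathbf 1^{\mathsf T}&0\end{pmatrix}.$$
The singletons contribute $1$ in total, and $\Gamma_{\{j,k\}}=D_{jk}$.

Suppose that $D$ vanishes on $S$. Subtracting $(A_{jj}+A_{kk})/2$ from each $A_{jk}$ leaves $\Gamma_S$ unchanged and makes the bordered matrix skew-symmetric. So $\Gamma_S\ge0$.

Every other set with $|S|\ge3$ contains a pair with $D_{jk}>0$, and its term is at most $C\epsilon^2x_jx_k$ in absolute value. For small $\epsilon$, therefore,
$$\det J_f\ge1+\frac\epsilon2\sum_{j<k}D_{jk}x_jx_k. \tag{14}$$
This exceeds $1$ unless $D=0$. If $D=0$, all terms of the expansion are nonnegative. The skew-symmetric part $A'$ of $A$ is then non-trivial, so some triple has $\Gamma_{\{i,j,k\}}=(A'_{ij}+A'_{jk}+A'_{ki})^2>0$. In both cases $\det J_f>1$, and Lemma 3.1 gives (i).

For (ii), we use the familiar estimate of the time spent near a vertex (see Hofbauer & Sigmund, 1998). Choose $\delta<1/4$ so that, on each set $U_k=\{x_k\ge1-\delta\}$, some fixed action earns at least $c$ more than action $k$. At time $t$, differences of cumulative payoffs are at most $C(|p^0|+\epsilon t)$. So for large $t$, the orbit cannot remain in $U_k$ throughout $[t,Ct]$, where $C$ does not depend on $p^0$.

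For small $\epsilon$, one step cannot lead from $U_k$ to a different $U_{k'}$. Hence each such interval contains a round outside all the sets $U_k$. By (14), that round adds at least a fixed positive amount to $G_T$. Thus $\liminf_T G_T/\log T\ge c$ at every initial state. Fatou's lemma and Lemma 3.1(a) finish the proof. $\square$

Part (ii) applies to the Rock-Paper-Scissors variant simulated in Appendix D of CPT.
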